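\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bd}{\beta_{\mathrm{det}}}
\newcommand{\br}{\beta_{\mathrm{rand}}}

\title{Tight Bounds for Online 3-stage Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Students are assigned to university positions in several rounds. Between rounds, positions open or students leave. Each round needs a stable matching, and the total number of broken pairs (divorces) should be small. Bampis, Escoffier and Youssef showed that an online algorithm can be optimal for two rounds, while for three rounds with arrivals no deterministic algorithm has a constant ratio. How much does the third round really cost, and does randomization help?

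We answer both questions for strict and complete preferences. With $n$ students and arriving positions, for every $c\ge1$, the least $b$ for which an online algorithm can guarantee $c\cdot\OPT+b$ divorces is, up to an additive $3$,
\[
\min\{1/2,\,1/c\}\cdot n \qquad\text{and}\qquad \bigl(1-c(1-e^{-1/c})\bigr)\cdot n
\]
for deterministic algorithms and for randomized ones (against an oblivious adversary), respectively. In particular, the optimal regret is $n/2-O(1)$ without randomization and $n/e-O(1)$ with it. If instead students only leave, and a pair broken by a departure counts as a divorce, the optimal ratios for three rounds are exactly $2$ and $e/(e-1)$. Finally, with arrivals and no additive term, the optimal ratio is exactly $n$ for every number of rounds from three on.
\end{abstract}

\section{Introduction}

Many admission systems compute a stable matching in the sense of Gale and Shapley~\cite{GS}: no applicant and institution should both prefer each other to what they receive. The market seldom stays fixed after the results are announced. Applicants withdraw, positions are added, and stability can only be restored by moving people who already hold a place. Several lines of work seek to limit these moves.

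\begin{itemize}
\item Bredereck et al.~\cite{BCKLN} and Boehmer et al.~\cite{BHN} study the complexity of finding, after a change in the instance, a stable matching close to a given one. Gajulapalli et al.~\cite{GLMV} solve this problem in polynomial time when only students, or only school seats, are added.
\item Feigenbaum et al.~\cite{FKLS} design lotteries that reduce reassignment after late cancellations. Faenza et al.~\cite{FFH} choose the matchings of two stages when the second market is drawn from a given distribution.
\item Bampis, Escoffier and Youssef~\cite{BEY} take the online multistage point of view~\cite{GTW}, in which nothing is known about the future. Men (students) may leave and women (positions) may arrive. They prove a dominance property, which implies that starting from the men-optimal matching is \emph{optimal} for two stages, whatever happens next. For three stages with $n$ men and arriving women, they show that no deterministic algorithm has a ratio below $n-1$. They propose randomized algorithms and asymptotic ratios as a possible way around this bound.
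\end{itemize}

The 3-stage example of~\cite{BEY} leaves that possibility wide open, since on this example an online algorithm can stay within \emph{one} divorce of the optimum.

\medskip
\noindent\textbf{Our Contribution.}
We determine how much of the 2-stage optimality survives a third stage. We work in the model of~\cite{BEY}, with strict and complete preferences. Call an algorithm $(c,b)$-competitive if it makes at most $c\cdot\OPT+b$ divorces in expectation, and for $c\ge1$ let
\[
\bd(c)=\min\{1/2,\,1/c\},\qquad \br(c)=1-c\,(1-e^{-1/c}).
\]
Our main result is that, with three stages and arriving women, every deterministic algorithm needs $b\ge\bd(c)n-3$ and every randomized algorithm needs $b\ge\br(c)n-3$. Thus randomization gives no constant ratio, even with an additive term $o(n)$. We match both curves for all $c$, in polynomial time when $c$ is rational. Randomization saves a factor $e/2$ in the additive term at $c=1$, and a factor tending to $2$ as $c$ grows.

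Departures behave differently. The application that motivates~\cite{BEY} has students leaving, whereas the 3-stage impossibility is proved there for arrivals. We show that it does not carry over. With the objective of~\cite{BEY}, which also counts the pairs broken by departures, constant ratios exist, and we find the best ones. The table collects the results.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Deterministic} & \textbf{Randomized}\\
\hline
3 stages, arrivals: least $b$ for ratio $c$ (within $3$) & $\bd(c)\,n$ & $\br(c)\,n$\\
3 stages, departures: least ratio, $b=0$ or $b=o(n)$ & $2$ & $e/(e-1)$\\
$T\ge3$ stages, arrivals: least ratio, $b=0$ & $n$ & $n$\\
\hline
\end{tabular}
\end{center}

All the lower bounds come from one family of instances, in which the single cyclic exchange of~\cite{BEY} is replaced by a sequence of growing ones. The hard distribution on this family is of the kind used for online bidding~\cite{CKNY}.

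The upper bounds must handle an arbitrary lattice of stable matchings. The randomized one combines three known ideas: the minimax argument used for stable lotteries in committee selection~\cite{CJMW,JMW}, the generalized median matchings of Teo and Sethuraman~\cite{TS} (see also~\cite{Garg}), and an exponential threshold as in ski rental~\cite{KMMO}. The deterministic one constructs an analogue of a core-stable committee. For general monotone preferences such committees exist only approximately, and a factor of almost $2$ can be lost~\cite{JMW}. We show that nothing is lost on the lattice of stable matchings, which is what makes the bound tight.

\medskip
\noindent\textbf{Organization of the article.}
Section~\ref{sec:def} fixes the model and notation. The lower bounds for arrivals are proved in Section~\ref{sec:low}, and the matching algorithms follow in Section~\ref{sec:up}. Section~\ref{sec:ext} deals with departures, capacities and more stages.

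\section{Definitions}\label{sec:def}

\subsection{Stable matching}

We have a set $U$ of men and a set $W$ of women. Each person strictly ranks the whole other side, and prefers any partner to being single. We write $M(u)$ for the partner of $u$ in a matching $M$, with $M(u)=\emptyset$ if he is single. An expression such as $M(u)\succ M'(u)$ refers to the preferences of $u$.

\begin{definition}[Stability, dominance]
A pair $(u,w)\notin M$ \emph{blocks} $M$ if each of $u,w$ prefers the other to his or her situation in $M$. A matching that no pair blocks is \emph{stable}. We write $M\succeq M'$ if $M(u)\succeq M'(u)$ for all men $u$.
\end{definition}

We use four classical facts. The first three can be found in~\cite{GI}.
\begin{itemize}
\item There is a \emph{men-optimal} stable matching, which is the largest one for $\succeq$, and a \emph{women-optimal} one, which is the smallest. Both are computable in polynomial time.
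\item (Rural Hospitals Theorem.) All stable matchings match the same people. Their size is $\min\{|U|,|W|\}$.
\item (Lattice theorem.) If $M$ and $M'$ are stable, giving each man the better of his two partners yields a stable matching $M\vee M'$. Giving him the worse yields a stable matching $M\wedge M'$.
\item The convex hull of the stable matchings has an explicit linear description of polynomial size~\cite{VV,Rot}. Hence one can find in polynomial time a stable matching of maximum weight among those avoiding a given set of pairs.
\end{itemize}

\subsection{Problem definition}

\begin{definition}[$T$-LA-SMP \cite{BEY}]
An instance consists of sets of men $U_1\supseteq\dots\supseteq U_T$ and of women $W_1\subseteq\dots\subseteq W_T$, with preferences that do not change over time. Let $\Delta_t$ be the set of stable matchings of $(U_t,W_t)$. A solution is a sequence $M_t\in\Delta_t$, and its cost is the number of \emph{divorces} $\sum_{t<T}|M_t\setminus M_{t+1}|$.
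\end{definition}

In $T$-A-SMP no man leaves, and in $T$-L-SMP no woman arrives. We put $n=|U_1|$. An online algorithm chooses $M_t$ knowing only the first $t$ stages.

\begin{definition}
An online algorithm is \emph{$(c,b)$-competitive} on a class of instances if its cost satisfies $\E[\ALG]\le c\cdot\OPT+b$ on each of them, where $\OPT$ is the minimum cost of a solution. It is \emph{$c$-competitive} if this holds with $b=0$. The instance does not depend on the random choices of the algorithm.
\end{definition}

The operation $\vee$ also makes sense across stages. This is the construction behind the dominance property of~\cite{BEY}; see also~\cite{BRR}. We include a short proof.

\begin{lemma}\label{lem:join}
Let $t\le t'$, $M\in\Delta_t$ and $M'\in\Delta_{t'}$. Giving each man of $U_{t'}$ the better of $M(u)$ and $M'(u)$ yields a matching $M\vee M'\in\Delta_{t'}$.
\end{lemma}
\begin{proof}
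Let $A=\{u\in U_{t'}:M(u)\succ M'(u)\}$. Take $u\in A$ and $w=M(u)$. As $M'$ is stable, $w$ has a partner $u'$ in $M'$ whom she prefers to $u$. He is present at stage $t$ and $(u',w)$ does not block $M$, so $u'\in A$. Thus $M(A)\subseteq M'(A)$, and equality holds because $|M(A)|=|A|$. Hence $M\vee M'$ is a matching. In it, the women of $M(A)$ are matched as in $M$ and the others as in $M'$. A blocking pair $(u,w)$ would therefore block $M$ if $w\in M(A)$, and $M'$ otherwise.
\end{proof}

\section{Lower bounds for 3-A-SMP}\label{sec:low}

In our instances, stage 2 offers a ladder of stable matchings, and each rung costs a little more than the previous one. Stage 3 then removes the lowest rungs. An algorithm that stopped too low, even by one rung, has to move everybody involved once more.

\begin{property}[Ladder property]\label{prop:ladder}
Let $n,s$ be positive integers with $n/3\le s\le n$. Put $k=\lceil (n-s)/2\rceil$ and $n_j=\min\{s+2j,n\}$ for $0\le j\le k$. There are instances $I_0,\dots,I_k$ of 3-A-SMP with $n$ men, identical in their first two stages, such that:
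\begin{itemize}
\item $\Delta_1=\{M\}$ and $\Delta_2=\{N_0,\dots,N_k\}$;
\item in $I_j$, at most one woman arrives at stage 3, and $\Delta_3=\{N_j,\dots,N_k\}$;
\item $|M\setminus N_i|=n_i-s$ for all $i$, and $|N_i\setminus N_j|=n_j$ for all $i<j$.
\end{itemize}
\end{property}

We prove this at the end of the section. It implies that an algorithm choosing $N_i$ at stage 2 has, on $I_j$,
\begin{equation}\label{eq:cost}
\ALG\ \ge\ n_i-s+n_j\cdot\mathbf{1}[j>i],\qquad\text{while}\qquad \OPT\ \le\ n_j-s .
\end{equation}

\begin{theorem}\label{thm:low}
Let $n\ge1$ and $c\ge1$, and consider an online algorithm that is $(c,b)$-competitive on the instances of 3-A-SMP with $n$ men. Then $b\ge\br(c)n-3$. If the algorithm is deterministic, then $b\ge\bd(c)n-3$.
\end{theorem}
\begin{proof}
\textbf{Deterministic algorithms.} We may assume $c\ge2$, since raising $c$ to $2$ preserves the hypothesis and does not change $\bd(c)$. Let $a=\lfloor n/c\rfloor$ and $s=n-a$, so that $s\ge n/2$ and $s\ge(c-1)a$. Let $N_i$ be the choice of the algorithm.

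If $i=k$, then on $I_0$ it pays at least $a$ while $\OPT=0$. So $b\ge a$.

If $i<k$, consider $I_{i+1}$ and let $x=n_{i+1}-s\le a$. By~\eqref{eq:cost}, $\ALG\ge(x-2)+(s+x)$ and $\OPT\le x$. So
\[
b\ \ge\ s-2-(c-2)x\ \ge\ (c-1)a-2-(c-2)a\ =\ a-2 .
\]
In both cases $b\ge n/c-3$.

\medskip
\textbf{Randomized algorithms.} Let $s=\lceil ne^{-1/c}\rceil$, so that $n/e\le s\le n$. For $1\le j\le k$ let $\pi_j=(n_j-n_{j-1})/n_j$, and let $P=\sum_j\pi_j$. We have
\[
\pi_j\ \le\ \ln\frac{n_j}{n_{j-1}}\ \le\ \frac{n_j-n_{j-1}}{n_{j-1}}\ \le\ \pi_j+2\Bigl(\frac1{n_{j-1}}-\frac1{n_j}\Bigr).
\]
Summing gives $\ln(n/s)-2(1/s-1/n)\le P\le\ln(n/s)\le1$. We draw $I_j$ with probability $\pi_j$ for $j\ge1$, and $I_0$ with probability $1-P$.

The choice of the algorithm at stage 2 is independent of $j$. If it is $N_i$, the expected cost is at least $n_i-s+\sum_{j>i}(n_j-n_{j-1})=n-s$. Moreover $\sum_j\pi_j(n_j-s)=n-s-sP$. Hence
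\begin{equation}\label{eq:yao}
\E[\ALG]\ge n-s,\qquad \E[\OPT]\le n-s-s\ln\frac ns+2\Bigl(1-\frac sn\Bigr).
\end{equation}
Since $c(1-s/n)\le c(1-e^{-1/c})\le1$, we obtain $b\ge g(s)-2$, where
\[
g(x)=(1-c)(n-x)+cx\ln(n/x).
\]
Now $g(ne^{-1/c})=\br(c)n$, and $g'(x)=c\ln(n/x)-1\ge-1$ for $x\le n$. So $g(s)\ge\br(c)n-1$.
\end{proof}

\subsection{Proof of the ladder property}

\noindent\textbf{Construction of stage 2.}
The men are $u_0,\dots,u_{n-1}$ and the women are $w_0,\dots,w_{n-1}$. Let $N_0(u_i)=w_i$. At step $j=1,\dots,k$, the first $n_j$ men exchange partners cyclically:
\[
N_j(u_i)=\begin{cases}N_{j-1}(u_{(i+1)\bmod n_j})&\text{if } i<n_j,\\ N_{j-1}(u_i)&\text{otherwise.}\end{cases}
\]
For instance, $n=7$ and $s=3$ give the following matchings.
\begin{center}
\begin{tabular}{|c|ccccccc|}
\hline
&$u_0$&$u_1$&$u_2$&$u_3$&$u_4$&$u_5$&$u_6$\\
\hline
$N_0$&$w_0$&$w_1$&$w_2$&$w_3$&$w_4$&$w_5$&$w_6$\\
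$N_1$&$w_1$&$w_2$&$w_3$&$w_4$&$w_0$&$w_5$&$w_6$\\
$N_2$&$w_2$&$w_3$&$w_4$&$w_0$&$w_5$&$w_6$&$w_1$\\
\hline
\end{tabular}
\end{center}

A broken pair never forms again. To see this, follow the index of the partner of $w_i$, and note that $k\le s$ because $n\le3s$. If $i\ge k$, the index never wraps around, so it never increases. If $i<k$, it takes the values $i,i-1,\dots,0$ and then $n_{i+1}-1,\dots,n_{i+1}-(k-i)$. The last value exceeds $i$, since $n_{i+1}>s\ge k$. It follows that $|N_i\setminus N_j|=n_j$ for $i<j$.

We can therefore define the preferences as follows. Each man starts his list with his partners in $N_k,\dots,N_0$, in this order and without repetitions. Each woman starts hers with her partners in $N_0,\dots,N_k$. The lists are completed arbitrarily.

\begin{lemma}\label{lem:chain}
$\Delta_2=\{N_0,\dots,N_k\}$.
\end{lemma}
\begin{proof}
If $u$ prefers $w$ to $N_j(u)$, then the pair $(u,w)$ is formed after step $j$, so $w$ prefers her partner in $N_j$ to $u$. Thus each $N_j$ is stable. As they give first choices to a whole side, $N_0$ is women-optimal and $N_k$ is men-optimal.

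No stable matching lies strictly between $N_{h-1}$ and $N_h$. Indeed, it would be a perfect matching contained in $N_{h-1}\cup N_h$, and the symmetric difference of these two matchings is a single cycle.

Let $N\in\Delta_2$. Take $i$ largest and $j$ smallest with $N_i\preceq N\preceq N_j$, and suppose that $i<j$. By the previous paragraph, $N\wedge N_{i+1}=N_i$ and $N\vee N_{j-1}=N_j$. Since $u_0$ strictly improves at every step, the first equality gives $N(u_0)=N_i(u_0)$ and the second gives $N(u_0)=N_j(u_0)$, a contradiction. So $i=j$ and $N=N_i$.
\end{proof}

\noindent\textbf{Construction of stage 1.}
Only the women $w_s,\dots,w_{n-1}$ are present. The matching $M=\{(u_i,w_i):i\ge s\}$ gives each of them her first choice, so it is the women-optimal stable matching. Any $M'\in\Delta_1$ leaves the same men single, and $u_0$ is one of them. Hence $M'\vee N_0\in\Delta_2$ matches $u_0$ to $w_0$, and it equals $N_0$ by Lemma~\ref{lem:chain}. This gives $M'\preceq M$, so $M'=M$. The pairs of $M\setminus N_i$ are those of $u_s,\dots,u_{n_i-1}$, and there are $n_i-s$ of them.

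\medskip
\noindent\textbf{Construction of stage 3.}
In $I_0$ nobody arrives. In $I_j$ with $j\ge1$, a woman $z_j$ with arbitrary preferences arrives. Man $u_0$ ranks her immediately after $N_j(u_0)$, and the other men rank her after $w_0,\dots,w_{n-1}$.

The matchings $N_j,\dots,N_k$ remain stable, since no man prefers $z_j$ to his partner. By the Rural Hospitals Theorem, $z_j$ is single in every stable matching, so $\Delta_3\subseteq\Delta_2$. Finally, $(u_0,z_j)$ blocks $N_i$ for $i<j$. This proves Property~\ref{prop:ladder}.

\section{Optimal online algorithms for three stages}\label{sec:up}

We now show that Theorem~\ref{thm:low} is tight, even if men may also leave. Let $M_1$ be the men-optimal matching of stage 1, and let $B_t$ be the women-optimal matching of stage $t$. The following objects are known at stage 2:
\[
X_0=M_1\vee B_2,\qquad \cL=\{X\in\Delta_2: X\succeq X_0\},\qquad \delta=|M_1\setminus X_0| .
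\]
The set $\cL$ is closed under $\vee$ and $\wedge$. We split the men matched at stage 2 into the set $K$ of those who keep their partner of $M_1$ in $X_0$, and the set $F$ of the others. Moving a man of $F$ further at stage 2 is free. For $X,Y\in\cL$ let
\[
D(X)=\{u\in K:X(u)\succ X_0(u)\},\quad d(X)=|D(X)|,\quad r(X,Y)=|\{u\in U_2:Y(u)\succ X(u)\}| .
\]
Then $|M_1\setminus X|=\delta+d(X)$. Also $D(X\vee Y)=D(X)\cup D(Y)$ and $D(X\wedge Y)=D(X)\cap D(Y)$.

Thus $d(X)$ is the extra price of choosing $X$ now. The quantity $r(X,Y)$ will bound the extra price paid at stage 3 if $Y$ turns out to have been the right choice.

\begin{definition}[Hedge]
A possibly random matching $X\in\cL$ is a \emph{$(c,b)$-hedge} if
\[
\E\bigl[d(X)+r(X,Y)\bigr]\ \le\ c\cdot d(Y)+b\qquad\text{for every } Y\in\cL .
\]
\end{definition}

\begin{property}[Hedging property]\label{prop:hedge}
Let $c\ge1$ and $\rho=e/(e-1)$. There exist:
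\begin{enumerate}
\item[(a)] a deterministic $(1,|F|)$-hedge and a deterministic $(1,|K|)$-hedge;
\item[(b)] a deterministic $(c,n/c)$-hedge;
\item[(c)] a random $(c,\br(c)n)$-hedge and a random $(\rho,(\rho-1)|F|)$-hedge.
\end{enumerate}
For rational $c$, these matchings and distributions can be computed in polynomial time.
\end{property}

Granting this property for the moment, we define the algorithm \textit{Hedge-3-Stage}:
\begin{enumerate}
\item At stage 1, output $M_1$.
\item At stage 2, output a hedge $X$.
\item At stage 3, output $X\vee B_3$, which is stable by Lemma~\ref{lem:join}.
\end{enumerate}

\begin{lemma}\label{lem:red}
With a $(c,b)$-hedge, where $c\ge1$, \textit{Hedge-3-Stage} satisfies
\[
\E[\ALG]\le c\cdot\OPT+b-(c-1)\delta .
\]
\end{lemma}
\begin{proof}
Fix an optimal solution $(O_1,O_2,O_3)$ and let $Y=M_1\vee O_2\in\cL$. Recall that the set of matched men depends only on the stage.

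A man who divorces between $M_1$ and $Y$ either leaves, or has $O_2(u)\succ M_1(u)\succeq O_1(u)$. In both cases he divorces between $O_1$ and $O_2$. So $\delta+d(Y)\le|O_1\setminus O_2|$.

Next, let $u$ divorce between $X$ and $X\vee B_3$ but not between $O_2$ and $O_3$. Then he is present at stage 3, and
\[
Y(u)\succeq O_2(u)=O_3(u)\succeq B_3(u)\succ X(u).
\]
There are at most $r(X,Y)$ such men. Therefore
\[
\ALG\le\delta+d(X)+r(X,Y)+|O_2\setminus O_3|\le\OPT+d(X)+r(X,Y)-d(Y).
\]
As $Y$ does not depend on the random choice of $X$, we get $\E[\ALG]\le\OPT+(c-1)d(Y)+b$. It remains to use $d(Y)\le\OPT-\delta$.
\end{proof}

\begin{theorem}\label{thm:up}
For every $c\ge1$, 3-LA-SMP admits a deterministic $(c,\bd(c)n)$-competitive algorithm and a randomized $(c,\br(c)n)$-competitive algorithm. For rational $c$, both run in polynomial time.
\end{theorem}
\begin{proof}
Since $|F|+|K|\le n$, one of the two hedges in (a) is a $(1,n/2)$-hedge, hence a $(c,n/2)$-hedge. Apply Lemma~\ref{lem:red} to this hedge if $c\le2$, and to the hedge in (b) if $c>2$. For the randomized algorithm, apply it to the first hedge in (c).
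\end{proof}

We now turn to the proof of Property~\ref{prop:hedge}.

\subsection{Proof of the hedging property: deterministic case}

For (a), note that $d(X_0)=0$ and $r(X_0,Y)\le d(Y)+|F|$. Likewise, the men-optimal matching $X$ of stage 2 has $d(X)\le|K|$ and $r(X,Y)=0$.

Part (b) follows from the next lemma. Think of each man as having a budget of $1/c$, and of $d(Y)$ as the price of $Y$. We want a matching that the men can afford together, such that no group has more than enough money for a matching that all its members prefer. This is the analogue of core stability~\cite{JMW} mentioned in the introduction.

\begin{lemma}\label{lem:core}
There is $X\in\cL$ such that $d(X)\le n/c$ and $r(X,Y)\le c\cdot d(Y)$ for all $Y\in\cL$. For rational $c$, it can be found in polynomial time.
\end{lemma}
\begin{proof}
Start from $X=X_0$. Find $Y\in\cL$ \emph{maximizing} $r(X,Y)-c\cdot d(Y)$. If the maximum is positive, replace $X$ by $X\vee Y$ and repeat. Otherwise stop.

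Each replacement improves some man and hurts none, so there are at most $n|W_2|$ of them. The objective is a sum of weights over the pairs of $Y$, and $\cL$ consists of the stable matchings avoiding the pairs $(u,w)$ with $w\prec X_0(u)$. So each iteration takes polynomial time. On termination, the second inequality of the lemma holds.

For the first one, we show that at all times
\begin{equation}\label{eq:inv}
r(Z,X)\ \ge\ c\,|D(X)\setminus D(Z)|\qquad\text{for every } Z\in\cL .
\end{equation}
This holds initially, as $D(X_0)=\emptyset$. Assume it for $X$, let $Y$ be the maximizer, and fix $Z$. Comparing $Y$ with the candidate $Y\wedge Z$ gives
\[
|\{u:Y(u)\succ X(u)\succeq Z(u)\}|\ =\ r(X,Y)-r(X,Y\wedge Z)\ \ge\ c\,|D(Y)\setminus D(Z)| .
\]
Applying~\eqref{eq:inv} with $Y\vee Z$ in place of $Z$ gives
\[
|\{u:X(u)\succ Y(u)\text{ and }X(u)\succ Z(u)\}|\ \ge\ c\,|D(X)\setminus(D(Y)\cup D(Z))| .
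\]
These two sets of men are disjoint, and all their members strictly prefer $X\vee Y$ to $Z$. The right-hand sides add up to $c\,|D(X\vee Y)\setminus D(Z)|$. So~\eqref{eq:inv} holds for $X\vee Y$.

Taking $Z=X_0$ in~\eqref{eq:inv} yields $n\ge c\cdot d(X)$.
\end{proof}

\subsection{Proof of the hedging property: randomized case}

\begin{lemma}\label{lem:rand}
Let $c\ge1$ and $\tau\in(0,1]$ be such that $a=ce^{-\tau}-c+1\ge0$. Then there is a random $(c,b)$-hedge with $b=a|K|+(a+c\tau-1)|F|$.
\end{lemma}
\begin{proof}
The set $\cL$ is finite. By the minimax theorem, it suffices to fix a distribution $\mu$ for $Y$, and to find a random $X$, independent of $Y$, with $\E[d(X)+r(X,Y)]\le c\,\E[d(Y)]+b$.

For $\theta\in[0,1]$, consider the quantile matching
\[
Q_\theta=\bigvee_{\substack{\emptyset\ne A\subseteq\cL\\ \mu(A)\ge\theta}}\ \bigwedge_{Z\in A}Z\ \in\ \cL .
\]
For $u\in K$ let $p_u=\Pr[u\in D(Y)]$. We need two observations.
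\begin{itemize}
\item For every man $u$, $\Pr[Y(u)\succ Q_\theta(u)]\le\theta$. Otherwise the set $A=\{Z\in\cL:Z(u)\succ Q_\theta(u)\}$ would take part in the join, giving $Q_\theta(u)\succ Q_\theta(u)$.
\item If $u\in D(Q_\theta)$, then $\theta\le p_u$. Indeed, some $A$ with $\mu(A)\ge\theta$ then has $u\in D(Z)$ for all $Z\in A$.
\end{itemize}

Let $X=Q_\theta$, where $\theta\in[0,\tau]$ is drawn independently of $Y$ according to
\[
H(t)=\Pr[\theta\le t]=ce^{t-\tau}-c+1\qquad(0\le t\le\tau).
\]
This distribution has an atom of mass $a$ at $0$, and $H(t)=1$ for $t\ge\tau$. We bound the expected contribution of each man to $d(X)+r(X,Y)$. Men who are single at stage 2 contribute nothing.

A man of $F$ contributes at most
\[
\E[\theta]=\int_0^\tau(1-H(t))\,dt=c\tau-c(1-e^{-\tau})=a+c\tau-1 .
\]

Now let $u\in K$ and $p=p_u$. Given $\theta\le p$, he contributes at most $1+\theta$. Given $\theta>p$, we have $X(u)=X_0(u)$, and he contributes $p$. His contribution is thus at most
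\[
\varphi(p)=p+\E\bigl[(1+\theta-p)\,\mathbf 1[\theta\le p]\bigr]=p+H(p)-\int_0^pH(t)\,dt .
\]
The function $\varphi$ is continuous on $[0,1]$, with $\varphi(0)=a$. Its derivative $1+H'-H$ equals $c$ on $(0,\tau)$ and $0$ on $(\tau,1)$. Hence $\varphi(p)\le cp+a$. We conclude by summing over the men, since $\sum_{u\in K}p_u=\E[d(Y)]$.
\end{proof}

For $\tau=1/c$ we get $a=\br(c)\ge0$ and $b=a(|K|+|F|)\le\br(c)n$. For $c=\rho$ and $\tau=1$ we get $a=0$ and $b=(\rho-1)|F|$. These are the two hedges of (c).

\medskip
\noindent\textbf{Computing the distributions.}
Let $x_{uw}=\Pr[(u,w)\in X]$. The possible vectors $x$ form the convex hull of $\cL$. This is the face of the stable matching polytope on which $x_{uw}=0$ whenever $w\prec X_0(u)$. For a fixed $Y$, the hedge inequality is linear in $(x,c,b)$. For fixed $(x,c,b)$, a most violated inequality is given by a matching $Y\in\cL$ of maximum weight, where the pair $(u,w)$ has weight
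\[
\sum_{w'\prec w}x_{uw'}\ -\ c\cdot\mathbf 1[u\in K\text{ and }w\succ X_0(u)] .
\]
So the ellipsoid method~\cite{GLS} minimizes $b$ for a given rational $c$ in polynomial time. It also minimizes $c\ge1$ subject to $b=(c-1)|F|$. By Lemma~\ref{lem:rand}, the two optima are at most $\br(c)n$ and $\rho$, respectively. Finally, $x$ can be written in polynomial time as a convex combination of vertices~\cite{GLS}, which is the required distribution. This completes the proof of Property~\ref{prop:hedge}.

\section{Extensions}\label{sec:ext}

\subsection{When men only leave}

In the ladder instances, $s$ men receive their first partner at stage 2 at no cost. If no woman arrives, each such man takes a place freed by a departure, and the optimum pays for that departure as well. This turns the additive loss into a constant ratio.

\begin{theorem}\label{thm:leave}
3-L-SMP admits a deterministic $2$-competitive algorithm and a randomized $e/(e-1)$-competitive algorithm, both running in polynomial time. Neither constant can be lowered, even if an additive term $o(n)$ is allowed and at most one man leaves at stage 3.
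\end{theorem}
\begin{proof}
\textbf{Upper bounds.} No woman arrives, so $|X_0|\le|M_1|$. Hence $|F|=|X_0|-|K|\le|M_1|-|K|=\delta$. By Lemma~\ref{lem:red}, any $(c,(c-1)|F|)$-hedge gives a $c$-competitive algorithm. Property~\ref{prop:hedge} provides a deterministic one for $c=2$, by (a), and a random one for $c=\rho$, by (c).

\medskip
\textbf{Lower bounds.} Take the ladder instances with parameters $n$ and $s$, and let all the women, including $z_1,\dots,z_k$, be present from the start. For each of $w_0,\dots,w_{s-1},z_1,\dots,z_k$, add a man, her \emph{holder}, such that the two rank each other first. There are now $n+s+k\le2n$ men. The holders of $w_0,\dots,w_{s-1}$ leave at stage 2. In $I_j$ with $j\ge1$, the holder of $z_j$ leaves at stage 3.

At each stage, the stable matchings are exactly those of the original instance, extended by the pairs of the remaining holders. So the cost of every solution of $I_j$ increases by $s+\mathbf 1[j\ge1]$.

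For a deterministic $(c,b)$-competitive algorithm with $c<2$, take $n=2s$ and let $N_i$ be its choice at stage 2. If $i=k$, then $\ALG\ge2s$ and $\OPT\le s$ on $I_0$. If $i<k$, then~\eqref{eq:cost} gives, on $I_{i+1}$,
\[
\ALG\ge n_i+n_{i+1}+1\ge2n_{i+1}-1,\qquad \OPT\le n_{i+1}+1 .
\]
In both cases $b\ge(2-c)s-3$, which is linear in the number of men.

For a randomized algorithm, take $s=\lceil n/e\rceil$ and the distribution from the proof of Theorem~\ref{thm:low}. By~\eqref{eq:yao}, we now have $\E[\ALG]\ge n$ and
\[
\E[\OPT]\le n-s\ln(n/s)+3=(1-1/e)\,n+O(1).
\]
So any ratio $c<e/(e-1)$ requires $b=\Omega(n)$.
\end{proof}

\subsection{University-admission case}

Suppose that the men are students and that the other side consists of universities with capacities. Students may leave and seats may be added. A divorce occurs when an assigned student leaves or changes university.

Theorems~\ref{thm:low}, \ref{thm:up} and~\ref{thm:leave} remain true in this setting, with $n$ the number of students. The lower bounds are the case of unit capacities. For the upper bounds, use the standard transformation that replaces each university by its seats, listed consecutively and in a common order by all students~\cite{GI}. As pointed out in~\cite{BEY}, a change of seat within a university must not be counted. We therefore read $X(u)$, throughout Section~\ref{sec:up}, as the \emph{university} of $u$, and we let $\delta$ be the number of divorces between $M_1$ and $X_0$. The operations $\vee$ and $\wedge$ still give each student the better and the worse of two outcomes. The set of assigned students still depends only on the stage, and the objectives are still sums over pairs. The proofs use nothing else.

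\subsection{The exact ratio for more stages}

Our lower bounds hold for every $T\ge3$, by appending stages in which nothing changes. One might expect the bound $n-1$ of~\cite{BEY} on the ratio without additive term to grow with $T$. In fact it can be raised by exactly one.

\begin{theorem}\label{thm:strict}
Let $T\ge3$ and $n\ge2$. The smallest $c$ for which a $c$-competitive algorithm exists on instances with $n$ men is $c=n$. This holds for both $T$-A-SMP and $T$-LA-SMP, with or without randomization.
\end{theorem}
\begin{proof}
For the lower bound, use Property~\ref{prop:ladder} with $s=n-1$, so that $k=1$ and $n_1=n$. Since $\OPT=0$ on $I_0$, a competitive algorithm chooses $N_0$ with probability $1$. On $I_1$ it then pays at least $n$, while $\OPT\le1$.

For the upper bound, start from the men-optimal matching. At stage $t>1$, consider the matchings of $\Delta_t$ that contain the previous output $M_{t-1}$. They are closed under $\vee$. If there is one, output the largest. Otherwise output the men-optimal matching, and call $t$ a \emph{reset}. Only resets cause divorces, at most $n$ each.

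Let $t''$ be a reset, and let $t'$ be the previous reset, or $t'=1$ if there is none. It suffices to show that every solution $(O_t)$ has a divorce between stages $t'$ and $t''$. Suppose instead that $O_{t'}\subseteq\dots\subseteq O_{t''}$. We have $M_{t'}\succeq O_{t'}$. Assume that $M_{t-1}\succeq O_{t-1}$ for some $t$ with $t'<t\le t''$. Each man matched in $M_{t-1}$ is matched in $O_{t-1}$. So he is still present at stage $t$, with $O_t(u)=O_{t-1}(u)\preceq M_{t-1}(u)$. Hence the stable matching $M_{t-1}\vee O_t$ contains $M_{t-1}$. It follows that $t$ is not a reset and that $M_t\succeq O_t$. By induction $t''$ is not a reset, a contradiction.
\end{proof}

\section{Conclusion}

With two stages, ignorance of the future costs nothing~\cite{BEY}. With three, we have determined its cost for deterministic and for randomized algorithms. The worst case already occurs when the stable matchings of stage 2 form a chain and a single person arrives or leaves afterwards. We do not know the exact trade-off curves, or the exact ratios for departures, for four stages. It would be interesting to know whether chains are still the worst case there.

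\begin{thebibliography}{99}
\small
\bibitem{BEY} E.~Bampis, B.~Escoffier and P.~Youssef. Online 2-stage stable matching. arXiv:2207.02057, 2022. Extended abstract in \emph{AAMAS}, 2023.
\bibitem{BRR} Y.~Blum, A.~E.~Roth and U.~G.~Rothblum. Vacancy chains and equilibration in senior-level labor markets. \emph{J. Economic Theory} 76, 1997.
\bibitem{BHN} N.~Boehmer, K.~Heeger and R.~Niedermeier. Theory of and experiments on minimally invasive stability preservation in changing two-sided matching markets. \emph{AAAI}, 2022.
\bibitem{BCKLN} R.~Bredereck, J.~Chen, D.~Knop, J.~Luo and R.~Niedermeier. Adapting stable matchings to evolving preferences. \emph{AAAI}, 2020.
\bibitem{CJMW} Y.~Cheng, Z.~Jiang, K.~Munagala and K.~Wang. Group fairness in committee selection. \emph{EC}, 2019.
\bibitem{CKNY} M.~Chrobak, C.~Kenyon, J.~Noga and N.~E.~Young. Incremental medians via online bidding. \emph{Algorithmica} 50, 2008.
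\bibitem{FFH} Y.~Faenza, A.~Foussoul and C.~He. Two-stage stochastic stable matching. \emph{IPCO}, 2024.
\bibitem{FKLS} I.~Feigenbaum, Y.~Kanoria, I.~Lo and J.~Sethuraman. Dynamic matching in school choice: efficient seat reassignment after late cancellations. \emph{Management Science} 66, 2020.
\bibitem{GLMV} K.~Gajulapalli, J.~Liu, T.~Mai and V.~V.~Vazirani. Stability-preserving, time-efficient mechanisms for school choice in two rounds. \emph{FSTTCS}, 2020.
\bibitem{GS} D.~Gale and L.~S.~Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 1962.
\bibitem{Garg} V.~K.~Garg. A generalization of Teo and Sethuraman's median stable marriage theorem. arXiv:2001.03133, 2020.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GTW} A.~Gupta, K.~Talwar and U.~Wieder. Changing bases: multistage optimization for matroids and matchings. \emph{ICALP}, 2014.
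\bibitem{GI} D.~Gusfield and R.~W.~Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.
\bibitem{JMW} Z.~Jiang, K.~Munagala and K.~Wang. Approximately stable committee selection. \emph{STOC}, 2020.
\bibitem{KMMO} A.~R.~Karlin, M.~S.~Manasse, L.~A.~McGeoch and S.~Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica} 11, 1994.
\bibitem{Rot} U.~G.~Rothblum. Characterization of stable matchings as extreme points of a polytope. \emph{Mathematical Programming} 54, 1992.
\bibitem{TS} C.-P.~Teo and J.~Sethuraman. The geometry of fractional stable matchings and its applications. \emph{Mathematics of Operations Research} 23, 1998.
\bibitem{VV} J.~H.~Vande Vate. Linear programming brings marital bliss. \emph{Operations Research Letters} 8, 1989.
\end{thebibliography}

\end{document}
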